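# The Critical Signal-to-Jamming Ratio for Time-Average Stabilization of Wireless Networked Control Systems Under Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a controllable linear plant that faces i.i.d., zero-mean, nondegenerate disturbance and receives state-feedback commands over a jammed channel with acknowledgements. The transmitter and the jammer have average power budgets $P$ and $J$, may store energy, and have no peak power limits. The jammer observes the state and all past actions. Let $q\ge1$, and let the disturbance have a finite moment of order larger than $q$. We show that the time average of the $q$th power of the state norm can be kept bounded if and only if this is possible over a channel that drops packets independently with probability $v(P/J)$, the minimax failure probability of a single packet. The condition is exact in expectation, and also almost surely under hard energy constraints. It does not involve the channel noise. For $q=2$, a single input, and Rayleigh fading with outage threshold $\gamma$, it reads $\prod_i|\lambda_i|^2<1+P/(\gamma J)$, where the $\lambda_i$ are the unstable eigenvalues. When channel noise is absent and both budgets hold in expectation, we also obtain the minimax mean-square cost of the unstable part of the plant.

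## I. Introduction

A wireless control loop can be attacked by anyone who is able to emit interference near its receiver. It is therefore important to know how much jamming a loop can tolerate when it is designed as well as possible (see [1] for a survey). For on-off denial-of-service attacks with bounded duration and frequency, this question is well understood [2], [3]. Less is known when the attacker's resource is energy and packets fail with a probability that depends on the signal-to-interference-plus-noise ratio (SINR).

Cetinkaya, Ishii, and Hayakawa [4] identified the main difficulty in this setting. Disturbance keeps the state away from the origin, so an attacker can save energy and then release it in a damaging burst. Against a transmitter with fixed power, an arbitrarily small average jamming power suffices. They obtained sufficient stability conditions by assuming that the attacker does not produce long bursts. They also observed in simulations that raising the transmission power after failures helps, and left the analysis of time-varying transmission powers open.

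Power control under jamming has been studied through stochastic games [5], [6] and dynamic programming [7]. Those works use finite or compact sets of power levels. In [6], equilibria are obtained under the assumption that the system tolerates the largest jamming power at the smallest transmission power. In [7], the jamming powers are bounded and i.i.d. To our knowledge, it is not known when power control can stabilize a disturbed plant against an attacker who stores energy. Raising the power after failures is risky, because the attacker can provoke such increases in order to exhaust the transmitter.

In this paper, we answer this question for state feedback with acknowledgements, i.i.d. disturbance, and no peak power limits. Under the assumptions of Section II, the results are as follows.

1. For every $q\ge1$, we give a necessary and sufficient condition for bounding the time average of the $q$th power of the state norm (Theorem 3.2). A jammer who observes the state and stores energy is exactly as harmful to stabilizability as i.i.d. packet loss, with a probability determined by a game over one packet.
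2. For $q=2$, noise-free channels, and budgets in expectation, the optimal costs of the two problems are also equal (Theorem 3.7).
3. Time averages and unbounded powers cannot be avoided when the plant is exponentially unstable and strong interference drives the failure probability to one (Proposition 3.1).

Our controllers set the power in proportion to the difference between the values of a potential function after a failure and after a success. This idea comes from bidding games and their relation to random-turn games [8]. The closest result is that of Avni, Jecker, and Žikelić [9], who proved such a relation for mean-payoff all-pay games on finite graphs, in which the higher bid wins and budgets are not replenished. Replenished budgets on finite graphs are considered in [10]. Comparing the defender's spending with the attacker's is the viewpoint of resource-competitive analysis [11]. In our problem the state and the cost are unbounded, the channel law is general, and noise makes small bids useless. We overcome the noise by combining deadbeat control with long silent periods, and we meet the hard energy constraint by slowly relaxing a cap on the power.

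Section II describes the problem, and Section III contains the results and their proofs. Section IV revisits the example of [4], and Section V concludes. One lemma is proved in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, $y_+\triangleq\max\{y,0\}$, and $\langle y\rangle_T\triangleq\frac1T\sum_{t=0}^{T-1}y(t)$. Limits of such averages are taken as $T\to\infty$. The letter $C$ denotes finite constants that may change from line to line.

## II. Networked Control with Time-Varying Transmission Power

### A. System Dynamics

As in [4], the plant input is zero when a transmission fails:
$$x(t+1)=Ax(t)+(1-l(t))Bu(t)+w(t),\qquad x(0)=x_0. \tag{1}$$
Here $x(t)\in\mathbb R^n$ is the state, $u(t)\in\mathbb R^m$ is the command, and $l(t)\in\{0,1\}$ equals $1$ on failure. We fix $q\ge1$.

**Assumption 2.1.** The pair $(A,B)$ is controllable, and all eigenvalues of $A$ have modulus at least $1$. The vectors $w(t)$ are i.i.d. with zero mean and a finite moment of some order larger than $q$. Their law is not concentrated on a hyperplane.

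Stable modes are omitted only for convenience (see Remark 3.4).

At time $t$, the controller chooses $u(t)$ and a transmission power $\xi(t)\ge0$, and the attacker chooses an interference power $\phi(t)\ge0$. Let $\mathcal F_t$ be generated by $x(0),\dots,x(t)$ and by the values of $u,\xi,\phi,l$ before time $t$. Both sides may use any randomized Borel policy based on $\mathcal F_t$. Their choices at time $t$ are conditionally independent given $\mathcal F_t$.

### B. Transmission Failure Model

Failures are generated by
$$l(t)=\mathbb 1\big[r(t)\le p(\xi(t),\phi(t))\big], \tag{2}$$
where $p:[0,\infty)^2\to[0,1]$ is Borel, $p(0,\cdot)=1$, and $r(t)$ is uniform on $[0,1]$. The variables $r(t)$ and $w(t)$ are drawn independently of each other, of $\mathcal F_t$, and of the choices at time $t$.

**Assumption 2.2.** There are a nondecreasing, right-continuous $F:[0,\infty)\to[0,1]$ and a function $\varepsilon(\xi)\ge0$, tending to $0$ as $\xi\to\infty$, such that
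$$F(\phi/\xi)\le p(\xi,\phi)\le F\big(\phi/\xi+\varepsilon(\xi)\big)+\varepsilon(\xi),\qquad \xi>0,\ \phi\ge0. \tag{3}$$

We call the channel *noise-free* if (3) holds with $\varepsilon\equiv0$. Every SINR model $p=F((\phi+\sigma)/\xi)$ with noise power $\sigma\ge0$ satisfies (3). So does the Rayleigh outage probability
$$p(\xi,\phi)=1-\frac{e^{-\gamma\sigma/\xi}}{1+\gamma\phi/\xi}, \tag{4}$$
with $F(y)=\gamma y/(1+\gamma y)$ and $\varepsilon(\xi)=\gamma\sigma/\xi$. After constant channel gains are absorbed into the powers, this covers all channel examples of [4].

### C. Power Budgets

Fix $P,J>0$ and let $\Gamma\triangleq P/J$. An attacker is *admissible* if, for some constant $\kappa\ge0$,
$$\sum_{t<T}\phi(t)\le\kappa+JT\quad\text{for all }T,\text{ almost surely}. \tag{5}$$
This is the constraint under which [4] exhibits destabilizing attacks. More generally, an attacker is *admissible in the mean* if $\limsup\mathbb E\langle\phi\rangle_T\le J$ against the controller in use. The corresponding constraint for the transmitter is
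$$\limsup\mathbb E\langle\xi\rangle_T\le P. \tag{6}$$

The channel and the budgets enter our results only through
$$v(\Gamma)\triangleq\inf_{\xi}\ \sup_{\phi}\ \mathbb E[F(\phi/\xi)], \tag{7}$$
where $\xi>0$ and $\phi\ge0$ are independent random variables with $\mathbb E\xi\le\Gamma$ and $\mathbb E\phi\le1$. We write $v$ for $v(P/J)$. Static outage games of this kind are studied in communications, for example in [12].

**Example 2.1.** If $F$ is concave, then $\phi\equiv1$ is optimal in (7), so $v(\cdot)$ is the lower convex envelope of $\xi\mapsto F(1/\xi)$. For (4), this gives $v(\Gamma)=\gamma/(\gamma+\Gamma)$. For the hard threshold $F(y)=\mathbb 1[\gamma y\ge1]$, (7) is the General Lotto game [13]. Its value is $\gamma/(2\Gamma)$ for $\Gamma\ge\gamma$ and $1-\Gamma/(2\gamma)$ otherwise. ◁

## III. Analysis of Stabilization by Power Control

We first identify goals that power control cannot achieve. We then state the exact stabilizability condition, prove its two directions, and determine the optimal cost. Assumptions 2.1 and 2.2 hold throughout.

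### A. Effects of Stored Jamming Energy

**Proposition 3.1.** Suppose that $\rho(A)>1$ and $F(y)\to1$ as $y\to\infty$.

(a) If a controller satisfies (6) against every admissible attacker, then the supremum of $\mathbb E|x(t)|$ over all times and all deterministic sequences satisfying (5) with $\kappa=0$ is infinite.

(b) If a controller satisfies $\xi(t)\le\xi_{\max}$ for all $t$, then the supremum of $\limsup\mathbb E\langle|x|^q\rangle_T$ over those sequences is infinite.

*Proof.* Let $y^*A=\lambda y^*$ with $|y|=1$ and $|\lambda|>1$. Since $y^*w(t)$ is not constant, there is $\alpha>0$ with $\mathbb P[|a+y^*w(t)|>\alpha]\ge2\alpha$ for all $a\in\mathbb C$. Hence $\tilde x\triangleq A^kx(t)+\sum_{i<k}A^{k-1-i}w(t+i)$ satisfies
$$\mathbb P\big[|\tilde x|>\alpha|\lambda|^{k-1}\big]\ge2\alpha. \tag{8}$$
If the $k$ transmissions starting at time $t$ all fail, then $x(t+k)=\tilde x$.

(a) By (8), it suffices to produce, for each $k$, a run of $k$ failures at a fixed time with probability at least $1-\alpha$. Divide time into blocks of length $k$, and let $\eta\in(0,1)$. At step $j=1,\dots,k$ of a block, the attacker tosses a coin with success probability $\eta$. It emits the power $\phi_j=J\eta^{-j}/2$ if the first $j$ coins of the block have succeeded, and zero otherwise. It skips the block if its unspent energy is below $k\phi_k$. This attacker satisfies (5) with $\kappa=0$. Without skipping, its mean power would be $J/2$, so by the strong law only finitely many blocks are skipped.

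By (6), some block is skipped with probability at most $1/2$ and has expected transmission energy at most $2Pk$. Let $E_j$ be the event that this block is not skipped and its first $j$ coins succeed. The transmission power $\xi_j$ at step $j$ does not depend on the coins $j,\dots,k$. Therefore
$$\mathbb E[\xi_j/\phi_j\mid E_k]=\mathbb E[\xi_j\mid E_{j-1}]/\phi_j\le8\Gamma k\eta .$$
For small $\eta$, Markov's inequality and (3) show that, given $E_k$, all $k$ transmissions fail with probability above $1-\alpha$. The jamming sequence depends only on the coins, so one of its realizations has the same effect.

(b) Choose a power $\varphi$ for which $f\triangleq F(\varphi/\xi_{\max})$ exceeds $|\lambda|^{-q}$. The attacker repeatedly rests for $\lceil k\varphi/J\rceil$ steps and emits $\varphi$ for $k$ steps. The event that $r\le f$ throughout a burst has probability $f^k$ and is independent of $\tilde x$. By (8), the time-averaged moment is at least a positive constant times $(f|\lambda|^q)^k/k$, which is unbounded in $k$. ∎

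Thus the pointwise moment bounds of [4] cannot be recovered under (5) by any power policy. We therefore consider time averages, as in average-cost control.

### B. The Exact Stabilizability Condition

**Theorem 3.2.** Consider (1), (2) under Assumptions 2.1 and 2.2. The following statements are equivalent.

(i) There is a norm $\|\cdot\|$ on $\mathbb R^n$ such that
$$v\|Ax\|^q+(1-v)\min_u\|Ax+Bu\|^q<\|x\|^q,\qquad x\ne0. \tag{9}$$

(ii) There are a controller and a constant $M$ such that, against every admissible attacker, (6) holds and $\limsup\mathbb E\langle|x|^q\rangle_T\le M$.

(iii) There are a controller with $\sum_{t<T}\xi(t)\le PT$ for all $T$ and a constant $M$ such that, against every admissible attacker, $\limsup\langle|x|^q\rangle_T\le M$ almost surely.

If (i) holds, then (ii) also holds for all attackers that are admissible in the mean.

Statement (i) is the condition for bounding the time-averaged $q$th moment under i.i.d. losses with probability $v$. It is sufficient for that problem because $\|x\|^q$ is a Lyapunov function, and it is necessary by Lemma 3.6 below.

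For $q=2$, the condition can be tested with the modified Riccati iteration that starts at $S_0=0$:
$$S_{k+1}=I+A^{\mathrm T}S_kA-(1-v)A^{\mathrm T}S_kB(B^{\mathrm T}S_kB)^\dagger B^{\mathrm T}S_kA. \tag{10}$$
The following forms of (i) are familiar from i.i.d. channels [14], [15].

**Corollary 3.3.** The statements of Theorem 3.2 are equivalent to

(a) $v\rho(A)^q<1$, if $B$ has rank $n$;

(b) boundedness of the iteration (10), if $q=2$;

(c) $v(\det A)^2<1$, if $q=2$ and $m=1$.

In particular, for $q=2$, $m=1$, and the Rayleigh channel (4) with any $\sigma\ge0$, they are equivalent to
$$\prod_{i=1}^n|\lambda_i(A)|^2<1+\frac{P}{\gamma J}. \tag{11}$$

*Proof.* (a) The minimum in (9) is zero, and $\rho(A)$ is the infimum of the induced norms of $A$.

(b) The forms $x^{\mathrm T}S_kx$ increase with $k$. Under (9), induction bounds them by a fixed multiple of $\|x\|^2$. Conversely, if $S_k\to S$, then $\sqrt{x^{\mathrm T}Sx}$ satisfies (9).

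(c) If $S_k\to S$, then (10) gives $\det S>\det(S-I)=v(\det A)^2\det S$. Conversely, choose $\alpha>1$ with $\pi\triangleq\det(\alpha A)^{-2}\ge v$. By controllability, $\alpha^2AX^{-1}A^{\mathrm T}=X^{-1}+BB^{\mathrm T}$ has a solution $X\succ0$. Taking determinants gives $1+B^{\mathrm T}XB=1/\pi$. Taking inverses gives
$$\alpha^{-2}X=A^{\mathrm T}\Big(X-(1-\pi)\frac{XBB^{\mathrm T}X}{B^{\mathrm T}XB}\Big)A .$$
So $\sqrt{x^{\mathrm T}Xx}$ satisfies (9). ∎

Inequality (11) has the form of the signal-to-noise ratio limit for stabilization over Gaussian channels [16], with $\gamma J$ in place of the noise power.

**Remark 3.4.** Our controllers use the state and the acknowledgements $l(t)$. They do not measure $\phi(t)$ and do not know $\kappa$. The necessity proof uses an attacker who observes the state, and we do not claim necessity against less informed attackers. For a stabilizable plant that also has stable modes, Theorem 3.2 holds with (9) applied to the unstable part $x_{\mathrm u}$. Indeed, our commands satisfy $|u|\le C|x_{\mathrm u}|$, so the stable part is a stable filter whose inputs have bounded averages. Observing that part does not affect the necessity proof. ◁

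### C. Stabilizing Power Control

Both directions of the theorem rest on a version of (7) in which a packet is worth $D$ units of transmission energy.

**Lemma 3.5.** The function $v(\cdot)$ is continuous. Moreover, the following hold for every $\Gamma>0$.

(a) For each $\pi>v(\Gamma)$, there are $D_0>0$ and a random variable $\Xi>0$ with finitely many values such that
$$\mathbb E[D\Xi+Dp(D\Xi,\varphi)]\le\pi D+\Gamma\varphi,\qquad D\ge D_0,\ \varphi\ge0. \tag{12}$$
For a noise-free channel, this holds for all $D>0$.

(b) There is a random variable $\Phi\in[0,1/\Gamma]$ such that
$$\min\{\xi,D\}+\mathbb E[Dp(\xi,D\Phi)-\Gamma D\Phi]\ge v(\Gamma)D,\qquad \xi,D\ge0. \tag{13}$$

*Proof.* We use Fan's minimax theorem [17]: $\max_X\inf_Y=\inf_Y\max_X$ for a payoff that is affine in each variable and upper semicontinuous in the first, when $X$ is compact Hausdorff and convex and $Y$ is convex. Take the expectation of $\xi-\Gamma\varphi+F(\varphi/\xi)$ as the payoff. Let $X$ consist of the laws of $\varphi$ on $[0,1/\Gamma]$, and let $Y$ consist of the finitely supported laws of $\xi$ on $(0,\infty)$. Since $F$ is upper semicontinuous, the game has a value $\tilde v$. Hence there is $\Phi$, and for each $\eta>0$ there is $\Xi$, with
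$$\xi+\mathbb E[F(\Phi/\xi)-\Gamma\Phi]\ge\tilde v,\qquad \xi>0, \tag{14}$$
$$\mathbb E[\Xi+F(\varphi/\Xi)]-\Gamma\varphi\le\tilde v+\eta,\qquad\varphi\ge0. \tag{15}$$
The range $\varphi>1/\Gamma$ is included in (15), because the left side is smaller there than at $\varphi=0$.

By (15), the choice $\Gamma\Xi/\mathbb E\Xi$ in (7) guarantees at most $\tilde v+\eta$. By (14), the choice $\Phi/\mathbb E\Phi$, or $0$ if $\mathbb E\Phi=0$, guarantees at least $\tilde v$. Thus $\tilde v=v(\Gamma)$. Combining (15) for $\Gamma_1$ with (14) for $\Gamma_2$ gives $v(\Gamma_2)-v(\Gamma_1)\le|\Gamma_1-\Gamma_2|/\Gamma_2$, which proves continuity.

For (a), take $\eta<\pi-v(\Gamma)$. Given $\eta'>0$, (3) yields
$$p(D\Xi,\varphi)\le F\big((\varphi/D+\eta'\max\Xi)/\Xi\big)+\eta'$$
for all large $D$. Now (15) gives (12) if $\eta'$ is small. In the noise-free case we can take $\eta'=0$ for every $D>0$.

For (b), the case $0<\xi\le D$ follows from (14) and (3) by scaling. Letting $\xi\to0$ in (14) gives $1-\Gamma\mathbb E\Phi\ge v(\Gamma)$, which covers $\xi=0$ and $\xi>D$. ∎

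We now turn (12) into a power rule. Take $\Gamma'>0$ and $\pi\in(v(\Gamma'),1)$, with the corresponding $\Xi$ and $D_0$. Suppose that at time $t$ the controller has $\mathcal F_t$-measurable numbers $W^0,W^1\ge0$, which it assigns to success and failure. With $D\triangleq W^1-W^0$ and a fresh copy $\Xi_t$ of $\Xi$, it sets
$$\xi(t)=D\,\Xi_t\,\mathbb 1[D\ge D_0]. \tag{16}$$
Let $Z\triangleq\mathbb 1[D\ge D_0]\big(\xi(t)+D(l(t)-\pi)\big)$ and $\zeta(t)\triangleq Z-\mathbb E[Z\mid\mathcal F_t,\phi(t)]$. By (12), the subtracted expectation is at most $\Gamma'\phi(t)$. If $D<D_0$, then $l(t)=1$. In both cases,
$$\xi(t)+W^{l(t)}\le\pi W^1+(1-\pi)W^0+\Gamma'\phi(t)+D_0\mathbb 1[D\ne0]+\zeta(t). \tag{17}$$
Here $\mathbb E[\zeta(t)\mid\mathcal F_t]=0$. Also $|\zeta(t)|\le d(t)\le C\xi(t)$, where $d(t)\triangleq2(1+\max\Xi)D\,\mathbb 1[D\ge D_0]$ is $\mathcal F_t$-measurable.

The term $D_0$ in (17) is due to channel noise and may be much larger than $P$. The following construction makes its contribution small.

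*Proof of Theorem 3.2, (i) ⇒ (ii).* Since $\rho(A)\ge1$, (9) forces $v<1$. By compactness of the unit sphere, (9) survives small increases of $v$ and $q$. Thus there are $\pi\in(v,1)$, $s>q$ with $\mathbb E|w(t)|^s<\infty$, and $\theta<1$ such that $V(x)\triangleq\|x\|^s$ satisfies
$$\pi V(Ax)+(1-\pi)V(Ax+B\mu(x))\le\theta V(x).$$
Here $\mu$ is a Borel feedback with $|\mu(x)|\le C|x|$, obtained by choosing finitely many commands on the sphere and scaling. We normalize the norm so that $V(x)\ge|x|^s$. Choose $\Gamma'<\Gamma$ with $v(\Gamma')<\pi$, and let $\delta\triangleq(P-\Gamma'J)/3$.

By controllability, there is $K_0$ such that $A_0\triangleq A+BK_0$ satisfies $A_0^n=0$. Choose $G\ge2$ with $V(Ax),V(A_0x)\le GV(x)/2$, and an integer $N_1$ with $\theta G^{n/N_1}<1$. The controller has regulation modes $\mathsf R_i$, deadbeat modes $\mathsf D_i$, and $N_2$ silent modes $\mathsf S_i$, where $N_2$ is chosen below. From mode $j$, it moves to $j^0$ after a success and to $j^1$ after a failure.

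| Mode $j$ | Command $u$ | $j^0$ | $j^1$ | $U_j(x)$ |
|---|---|---|---|---|
| $\mathsf R_i$, $0\le i<N_1$ | $\mu(x)$ | $\mathsf R_{i+1}$ | $\mathsf R_{i+1}$ | $G^{ni/N_1}V(x)$ |
| $\mathsf D_i$, $0\le i<n$ | $K_0x$ | $\mathsf D_{i+1}$ | $\mathsf R_0$ | $G^{n-i}\big(V(x)+(G^{N_2}-1)V(A_0^{n-i}x)\big)$ |
| $\mathsf S_i$, $0\le i<N_2$ | $0$ | $\mathsf S_{i+1}$ | $\mathsf S_{i+1}$ | $G^{N_2-i}V(x)$ |

We identify $\mathsf R_{N_1}=\mathsf D_0$, $\mathsf D_n=\mathsf S_0$, and $\mathsf S_{N_2}=\mathsf R_0$. The formulas for $U_j$ agree under these identifications. Checking each row gives, with $\theta_1\triangleq\max\{1/2,\theta G^{n/N_1}\}<1$,
$$\pi U_{j^1}(Ax)+(1-\pi)U_{j^0}(Ax+Bu)\le\theta_1U_j(x). \tag{18}$$

For a nonsilent mode $j$, let $b_j$ be the expected time to reach $\mathsf S_0$ under i.i.d. failures with probability $\pi$. This number is finite and does not depend on $N_2$. Put $b_{\mathsf S_i}\triangleq i\,b_{\mathsf R_0}/N_2$, and choose $N_2\ge D_0b_{\mathsf R_0}/\delta$. Then
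$$D_0\big(\pi b_{j^1}+(1-\pi)b_{j^0}+\mathbb 1[j\text{ is not silent}]\big)\le D_0b_j+\delta. \tag{19}$$

Fix $\chi>1$ with $c_0\triangleq1-\chi\theta_1>0$. Each $U_j$ is a sum of $s$th powers of seminorms. Hence, for some $C_1$ and all arguments,
$$U_j(y+w)\le\chi U_j(y)+C_1|w|^s,\qquad U_{\mathsf S_0}\Big(\sum_{i<n}A_0^iw_i\Big)\le C_1\sum_{i<n}|w_i|^s .$$
Choose $\epsilon>0$ with $\epsilon C_1\mathbb E|w(t)|^s\le\delta$. In mode $j$ and state $x=x(t)$, define
$$W(t)\triangleq\epsilon U_j(x)+D_0b_j,\qquad W^\ell\triangleq\epsilon\chi U_{j^\ell}\big(Ax+(1-\ell)Bu\big)+D_0b_{j^\ell}.$$
The controller starts in $\mathsf R_0$ and uses (16). In silent modes, $D=0$. Since $W(t+1)\le W^{l(t)}+\epsilon C_1|w(t)|^s$, the inequalities (17)–(19) give
$$\xi(t)+\epsilon c_0|x(t)|^s+W(t+1)-W(t)\le\Gamma'\phi(t)+\delta+\epsilon C_1|w(t)|^s+\zeta(t). \tag{20}$$

The variables $W(t)$, $\xi(t)$, and $\zeta(t)$ are integrable, because $|x(t+1)|\le C|x(t)|+|w(t)|$. We sum (20) and take expectations. For every attacker that is admissible in the mean, this gives
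$$\limsup\mathbb E\langle\xi+\epsilon c_0|x|^s\rangle_T\le\Gamma'J+2\delta<P .$$
As $|x|^q\le1+|x|^s$, statement (ii) holds with $M=1+P/(\epsilon c_0)$. ∎

*Proof of Theorem 3.2, (i) ⇒ (iii).* We modify the preceding controller, whose modes we now call *ordinary*. We add *recovery* modes $\mathsf E_0,\dots,\mathsf E_{n-1}$ with command $K_0x$. From $\mathsf E_i$, a failure leads to $\mathsf E_0$ and a success leads to $\mathsf E_{i+1}$, where $\mathsf E_n=\mathsf S_0$. Let $\tau_i$ be the expected time from $\mathsf E_i$ to $\mathsf E_n$ under i.i.d. failures with probability $\pi$.

Epoch $k$ is the interval $2^k\le t<2^{k+1}$, and its cap is $\Lambda_k\triangleq2^k/\sqrt k$. The controller does not transmit before the first epoch $k_0\ge1$ with $\Lambda_{k_0}\ge2\tau_0D_0$. In each epoch $k\ge k_0$, it follows these rules.

- It starts in $\mathsf E_0$. In mode $\mathsf E_i$, it sets $W(t)=\Lambda_k\tau_i/\tau_0$ and uses (16) with $W^1=\Lambda_k$ and $W^0=\Lambda_k\tau_{i+1}/\tau_0$.
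- If $W(t)>\Lambda_k$ in an ordinary mode, it switches to $\mathsf E_0$ before transmitting. This decreases $W(t)$.

At ordinary steps, (18) and (19) give $\pi W^1\le W(t)+\delta\le\Lambda_k+\delta$. Hence $\xi(t)\le C_2\Lambda_k$ in all modes, for a constant $C_2$. The last rule enforces the hard constraint.

- If $Pt-\sum_{i<t}\xi(i)<C_2\Lambda_k$, the controller pauses until the epoch ends.

We set $\xi=\zeta=d=0$ during pauses and before epoch $k_0$.

At a recovery step, $\pi W^1+(1-\pi)W^0=W(t)-\Lambda_k/\tau_0$. So (17) gives
$$\xi(t)+\Lambda_k/(2\tau_0)+W^{l(t)}-W(t)\le\Gamma'\phi(t)+\zeta(t).$$
Within an epoch, $W(t+1)=W^{l(t)}$ unless the recovery is completed at time $t$. In that case $x(t+1)=\sum_{i<n}A_0^iw(t-i)$, so $W(t+1)\le\epsilon C_1\sum_{i<n}|w(t-i)|^s$. These $n$ disturbances belong to recovery steps and are counted only once. Summing together with (20), we obtain
$$\begin{aligned}&\sum_{t<T}\xi(t)+\epsilon c_0\sum_{\substack{t<T\\ \text{ordinary}}}|x(t)|^s+\sum_{\substack{t<T\\ \text{recovery}}}\frac{\Lambda_{k(t)}}{2\tau_0}\\&\qquad\le\sum_{t<T}\big(\Gamma'\phi(t)+\delta+\epsilon C_1|w(t)|^s+\zeta(t)\big)+\sum_{k\ge k_0:\,2^k<T}\Lambda_k,\end{aligned} \tag{21}$$
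where $k(t)$ is the epoch of $t$. The last sum is $o(T)$.

To bound the martingale term, note that $d\le C\xi$, the cap, and the hard constraint give $\sum_{t<2^{k+1}}d(t)^2\le C\Lambda_k2^k$. By Hoeffding's lemma, $\exp\sum_{t<T}\big(y\zeta(t)-y^2d(t)^2/2\big)$ is a supermartingale for each $y>0$. The maximal inequality, optimized over $y$, yields
$$\mathbb P\Big[\max_{T\le2^{k+1}}\sum_{t<T}\zeta(t)\ge\eta2^k\Big]\le\exp\big(-\eta^2\sqrt k/C\big),\qquad\eta>0 .$$
These bounds are summable in $k$, so $\limsup\langle\zeta\rangle_T\le0$ almost surely. By (5) and the strong law, the right side of (21) is therefore at most $(P-\delta)T+o(T)$ almost surely.

It follows that the unspent energy is at least $\delta T-o(T)$. Since $\Lambda_k=o(2^k)$, only finitely many pauses occur. It also follows that the ordinary steps contribute at most $1+P/(\epsilon c_0)$ to $\limsup\langle|x|^q\rangle_T$, and that epoch $k$ contains $O(\sqrt k)$ recovery steps.

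Thus every late recovery step $t$ is preceded, within $O(\sqrt{\log t})$ steps, by an ordinary step at which $\epsilon|x|^s\le\Lambda_{k(t)}\le t$. Using $|x(i+1)|\le C|x(i)|+|w(i)|$ and $|w(i)|^s=O(i)$, we get $|x(t)|\le t^{1/s+o(1)}$. There are $O(\log^{3/2}T)$ recovery steps before $T$. Their contribution to $\sum_{t<T}|x(t)|^q$ is at most $T^{q/s+o(1)}=o(T)$. This proves (iii). ∎

### D. Attacks That Defeat Every Controller

For a function $h$ on $\mathbb R^n$, let $\bar h(y)\triangleq\mathbb E\,h(y+w(0))$ and
$$\mathcal T_\pi h(x)\triangleq\pi\bar h(Ax)+(1-\pi)\inf_u\bar h(Ax+Bu).$$
Let $c_L(x)\triangleq\min\{|x|^q,L\}$. We call a number $M$ *enforceable* if, for some $L<\infty$ and some bounded, uniformly continuous $h$,
$$c_L+\mathcal T_vh\ge h+M. \tag{22}$$

**Lemma 3.6.** (a) If no norm satisfies (9), then every $M$ is enforceable.

(b) If $q=2$ and $S_k\to S$ in (10), then every $M<\operatorname{tr}(S\Sigma)$ is enforceable, where $\Sigma$ is the covariance of $w(t)$.

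The proof is in the Appendix. To turn (22) into an attack, let $\Delta_h(x)\triangleq\bar h(Ax)-\inf_u\bar h(Ax+Bu)$, which lies in $[0,2\|h\|_\infty]$. For an $\mathcal F_t$-measurable weight $a\ge0$, the attacker sets
$$D(t)\triangleq a\Delta_h(x(t)),\qquad\phi(t)=D(t)\Phi_t,$$
where $\Phi_t$ is a fresh copy of $\Phi$ from Lemma 3.5. Whatever the command is, the expectation of $ah(x(t+1))$ over $w(t)$ is at least $a\inf_u\bar h(Ax(t)+Bu)+D(t)l(t)$. Hence (13) gives, against every controller,
$$\mathbb E\big[\min\{\xi(t),D(t)\}-\Gamma\phi(t)+ah(x(t+1))\mid\mathcal F_t\big]\ge a\,\mathcal T_{v(\Gamma)}h(x(t)). \tag{23}$$

*Proof of Theorem 3.2, (ii) ⇒ (i) and (iii) ⇒ (i).* Suppose that (i) fails, and let $M>0$. The attacker combines a mild attack, which it can always afford, with a strong attack that spends its savings.

By Lemma 3.6, there is $h_0$ satisfying (22) at level $M+1$. Choose $a>0$ with $2a\|h_0\|_\infty\le P$. The attack with $(a,h_0)$ then never emits more than $J$. Next, take $h_1$ satisfying (22) at level $M+1+P/a$. We use the larger of the two values of $L$ for both functions.

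Divide time into blocks of length $N\ge2\max_i\|h_i\|_\infty$, and let $R\triangleq2aN\|h_1\|_\infty/\Gamma$. In a block that starts at time $t$, the attacker uses $(a,h_1)$ if $Jt-\sum_{i<t}\phi(i)\ge R$, and $(a,h_0)$ otherwise. This satisfies (5) with $\kappa=0$.

Let $\iota(t)\in\{0,1\}$ be the index in use at time $t$. By (22) and (23), the variables
$$\min\{\xi(t),D(t)\}-\Gamma\phi(t)-P\iota(t)+a\big[c_L(x(t))+h_{\iota(t)}(x(t+1))-h_{\iota(t)}(x(t))-M-1\big]$$
have nonnegative conditional expectations. They are uniformly bounded. By the strong law for martingale differences, the lower limit of their averages is almost surely nonnegative. The $h$ terms in the brackets telescope to at most $N$ in each block. Therefore, almost surely,
$$\sum_{t<T}\big(\xi(t)+a|x(t)|^q\big)\ge aMT+\sum_{t<T}\big(\Gamma\phi(t)+P\iota(t)\big)-o(T).$$

Let $t_0<T$ be the start of the last block that uses $h_0$, or $0$ if there is none. Then $\Gamma\sum_{t<t_0}\phi(t)\ge Pt_0-\Gamma R$, and $\iota(t)=1$ for $t_0+N\le t<T$. So the last sum is at least $PT-\Gamma R-PN$. We conclude that, for every controller,
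$$\liminf\langle\xi+a|x|^q\rangle_T\ge P+aM\quad\text{almost surely}. \tag{24}$$

Under the hard constraint, (24) gives $\liminf\langle|x|^q\rangle_T\ge M$ almost surely. Under (6), Fatou's lemma gives $\liminf\mathbb E\langle|x|^q\rangle_T\ge M$. Since $M$ is arbitrary, both (ii) and (iii) fail. ∎

### E. The Minimax Mean-Square Cost

We say that a controller *guarantees the cost* $M$ if (6) and $\limsup\mathbb E\langle|x|^2\rangle_T\le M$ hold against every attacker that is admissible in the mean.

**Theorem 3.7.** Let Assumptions 2.1 and 2.2 hold with $q=2$, and suppose that $S_k\to S$ in (10). No controller guarantees a cost below $\operatorname{tr}(S\Sigma)$. If the channel is noise-free, then every cost above $\operatorname{tr}(S\Sigma)$ is guaranteed by some controller.

In the proof, each side tracks how far the accumulated cost is from its target and raises its power when it falls behind.

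*Proof. Lower bound.* Let $M<\operatorname{tr}(S\Sigma)$. Apply Lemma 3.6 at a slightly higher level. Since $h$ is bounded and $v(\cdot)$ is continuous, we have $c_L+\mathcal T_{v(\Gamma')}h\ge h+M$ for some $\Gamma'>\Gamma$. Define
$$Y(t)\triangleq M-c_L(x(t))+h(x(t))-h(x(t+1)).$$
Let $C_3$ be a bound on $Y(t)^2$, and choose $\epsilon>0$ with $P+\epsilon C_3<\Gamma'J$.

Fix a controller that guarantees some cost. We define a deterministic set of *active* times recursively. Let $Q(t)$ be the sum of $Y(i)$ over the active times $i<t$. At an active time, the attacker uses the attack in (23), with $\Gamma'$ in place of $\Gamma$ and weight $a=2\epsilon Q(t)_+$. Time $t$ is active unless this would make $\sum_{i\le t}\mathbb E\phi(i)$ exceed $J(t+1)$. At other times, $\phi(t)=0$. This attacker is admissible in the mean, so (6) holds.

At active times, (23) gives $\mathbb E[aY(t)+\Gamma'\phi(t)]\le\mathbb E\xi(t)$. Also $\epsilon Q(t+1)_+^2\le\epsilon Q(t)_+^2+aY(t)+\epsilon C_3$. Summing yields
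$$\epsilon\,\mathbb E\,Q(T)_+^2+\Gamma'\sum_{t<T}\mathbb E\phi(t)\le(P+\epsilon C_3)T+o(T). \tag{25}$$
Hence $\mathbb E\,Q(T)_+=O(\sqrt T)$, and the attack prescribed at time $T$ has expected power $O(\sqrt T)$. If $T$ is inactive, then $\sum_{t<T}\mathbb E\phi(t)\ge JT-O(\sqrt T)$, which contradicts (25) for large $T$. So all late times are active, and $Q(T)=MT-\sum_{t<T}c_L(x(t))+O(1)$. It follows that $\liminf\mathbb E\langle|x|^2\rangle_T\ge M$.

*Upper bound.* Let $V(x)\triangleq x^{\mathrm T}Sx$, and use $u=Kx$ with $K\triangleq-(B^{\mathrm T}SB)^\dagger B^{\mathrm T}SA$. Fix $\eta\in(0,1)$. By (10), some $\pi\in(v,1)$ satisfies
$$\pi V(Ax)+(1-\pi)V((A+BK)x)\le V(x)-(1-\eta)|x|^2 .$$
Choose $\Gamma'<\Gamma$ with $v(\Gamma')<\pi$, and take the corresponding $\Xi$. Let $\mathbb E^\ell$ denote expectation over $w(t)$, with $\mathcal F_t$ fixed and $l(t)$ set to $\ell$. Write $\mathbb E^\pi\triangleq\pi\mathbb E^1+(1-\pi)\mathbb E^0$. We now define
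$$Y(t)\triangleq V(x(t+1))-V(x(t))+(1-\eta)|x(t)|^2-\operatorname{tr}(S\Sigma),\qquad Q(t)\triangleq\sum_{i<t}Y(i),$$
so that $\mathbb E^\pi Y(t)\le0$.

For $\nu\in(1,2]$ close enough to $1$, we have $\mathbb E|w(t)|^{2\nu}<\infty$. Compactness of the unit sphere also gives, for some $\theta<1$,
$$\mathbb E^\pi V(x(t+1))^\nu\le\theta V(x(t))^\nu+C .$$
The elementary inequality $(y+z)_+^\nu\le y_+^\nu+\nu y_+^{\nu-1}z+|z|^\nu$ gives
$$\mathbb E^\pi Q(t+1)_+^\nu\le Q(t)_+^\nu+C\big(1+V(x(t))^\nu\big).$$
Let $W(t)\triangleq\epsilon\big(Q(t)_+^\nu+C_4V(x(t))^\nu\big)$. Choosing first $C_4$ large and then $\epsilon$ small, we obtain $\mathbb E^\pi W(t+1)\le W(t)+P-\Gamma'J$.

The controller uses $\xi(t)=D_+\Xi_t$, where $D\triangleq\mathbb E^1W(t+1)-\mathbb E^0W(t+1)$. If $D>0$, then (12) applies, because the channel is noise-free. If $D\le0$, then $l(t)=1$ and $\mathbb E^1W(t+1)\le\mathbb E^\pi W(t+1)$. Hence
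$$\mathbb E[\xi(t)+W(t+1)]\le\mathbb E[W(t)+\Gamma'\phi(t)]+P-\Gamma'J .$$
Summing gives (6) and $\mathbb E\,Q(T)_+^\nu=O(T)$. Thus $\mathbb E\,Q(T)_+=o(T)$. By the definition of $Q$, we get $(1-\eta)\limsup\mathbb E\langle|x|^2\rangle_T\le\operatorname{tr}(S\Sigma)$. Since $\eta$ is arbitrary, the proof is complete. ∎

## IV. Numerical Example

We take the plant studied in [4],
$$A=\begin{bmatrix}0.1&-1\\1.1&1.8\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},$$
and the channel (4) with $\gamma=2$ and $\sigma=0.05$. Both eigenvalues of $A$ have modulus $\sqrt{1.28}$.

With the constant power $\xi=2$ and a restriction on bursts, [4] certifies a bounded first moment for average jamming powers up to $0.27$ under bounded disturbance, and up to $0.1$ under disturbance with bounded second moments. Without that restriction, Proposition 3.1(b) shows that a constant power tolerates no $J>0$, even in the time-average sense.

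Now allow power control with the same average $P=2$, and let $w(t)$ be standard Gaussian. Then $v=J/(1+J)$. By (11), the time-averaged second moment can be kept bounded against all attackers satisfying (5) if and only if
$$J<\frac1{1.28^2-1}\approx1.566 .$$
For $J=1$, the limit of (10) is
$$S\approx\begin{bmatrix}22.17&20.01\\20.01&31.09\end{bmatrix}.$$
By Theorem 3.7, no controller guarantees a cost below $\operatorname{tr}S\approx53.26$. For $\sigma=0$, this is the exact minimax cost.

## V. Conclusion

We determined when power control can bound the time-averaged moments of a disturbed linear plant against a jammer who observes the state and stores energy. The answer is the stabilizability condition of an i.i.d. packet-loss channel whose loss probability is the value of a single-packet game. For noise-free channels with budgets in expectation, the optimal mean-square costs agree as well.

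The exact threshold against attackers who cannot observe the state remains open, as does the exact cost in the presence of channel noise.

## Appendix

We prove Lemma 3.6 by the vanishing discount method. Write $c(x)\triangleq|x|^q$ and $\mathcal T\triangleq\mathcal T_v$. The following fact holds for any disturbance law, with the convention $0\cdot\infty=0$.

**Lemma A.1.** If continuous functions $f_j\ge c_j$ increase to $f:\mathbb R^n\to[0,\infty]$, then $\inf f_j\uparrow\inf f$ and $\mathcal Tf_j\uparrow\mathcal Tf$.

*Proof.* Monotone convergence gives $\bar f_j\uparrow\bar f$. For each $a$, the sets $\{\bar f_j\le a\}$ are nested and closed, and they are bounded for $j>a$. If they all meet a given affine subspace, then so does their intersection $\{\bar f\le a\}$. Hence the infima over that subspace converge. The same argument applies to the sets $\{f_j\le a\}$. ∎

*Proof of Lemma 3.6.* Suppose that $M$ is not enforceable. Then $M>0$. For $\beta\in[1/2,1)$, let $V_{\beta,L}\ge c_L$ be the fixed point of the contraction $f\mapsto c_L+\beta\mathcal Tf$ on the bounded, uniformly continuous functions. It satisfies
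$$c_L+\mathcal TV_{\beta,L}\ge V_{\beta,L}+(1-\beta)\inf V_{\beta,L},$$
so $(1-\beta)\inf V_{\beta,L}<M$. By Lemma A.1, the increasing limit $V_\beta\triangleq\lim_LV_{\beta,L}$ satisfies
$$V_\beta=c+\beta\mathcal TV_\beta,\qquad(1-\beta)\inf V_\beta\le M. \tag{26}$$

*Part (b).* The iterates of $f\mapsto c+\beta\mathcal Tf$ starting from $0$ are bounded by $V_\beta$. They have the form
$$x^{\mathrm T}S_k^\beta x+\sum_{i<k}\beta^{k-i}\operatorname{tr}(S_i^\beta\Sigma),$$
where $S_i^\beta$ increases with $i$ and $S_i^\beta\succeq\beta^iS_i$. Letting $k\to\infty$ and using (26) gives $M\ge\beta^{i+1}\operatorname{tr}(S_i\Sigma)$ for every $i$. Letting $\beta\to1$ and then $i\to\infty$ gives $M\ge\operatorname{tr}(S\Sigma)$.

*Part (a).* We construct a norm satisfying (9). If $v=0$, any norm in which the nilpotent matrix $A_0$ is a contraction will do. So let $v>0$.

We first replace $w=w(0)$ by a symmetric disturbance. The linear map $f\mapsto(\mathbb Ef(w),\mathbb E[wf(w)])$ on bounded Borel functions is onto $\mathbb R^{1+n}$, since the law of $w$ is not concentrated on a hyperplane. Choose $f_i$ with image $(0,e_i)$, where $e_i$ is the $i$th coordinate vector, and choose $\varrho>0$ with $\varrho|f_i|\le1$ for all $i$. Under the densities $1\pm\varrho f_i$, the mean of $w$ is $\pm\varrho e_i$. For convex $f\ge0$, Jensen's inequality gives
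$$f(y\pm\varrho e_i)\le\mathbb E[(1\pm\varrho f_i(w))f(y+w)].$$
Let $\mathcal T'$ be the operator $\mathcal T$ for a disturbance that is uniform on $\{\pm\varrho e_i\}$, and let $\mathcal T^\circ$ be the operator for zero disturbance. Averaging the last inequality, and using convexity once more, we obtain $\mathcal T^\circ f\le\mathcal T'f\le\mathcal Tf$ for finite convex $f\ge0$.

The iterates of $f\mapsto c+\beta\mathcal T'f$ starting from $0$ are increasing, convex, even, and bounded by $V_\beta$. Their limit $H_\beta$ is a fixed point by Lemma A.1, and it is smallest at the origin. So $(1-\beta)H_\beta(0)\le M$ by (26). Thus $g_\beta\triangleq H_\beta-H_\beta(0)\ge0$ satisfies
$$c+\beta\mathcal T^\circ g_\beta\le c+\beta\mathcal T'g_\beta\le g_\beta+M. \tag{27}$$

We next show that $g\triangleq\sup_\beta g_\beta$ is finite. By (27),
$$g(Ax\pm\varrho e_i)\le\frac{4n}{v}\big(g(x)+M\big).$$
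Since $g(0)=0$, the convex set $\{g<\infty\}$ contains all sums $\sum_{j<k}A^jw_j$ with $w_j\in\{\pm\varrho e_i\}$. For $y\ne0$, the largest inner product of $y$ with such a sum is $\varrho\sum_{j<k}\|(A^{\mathrm T})^jy\|_\infty$. This diverges, because $A$ has no eigenvalue inside the unit circle. A convex set contained in no half-space is all of $\mathbb R^n$. Hence $g$ is finite and convex, and therefore continuous.

Finally, let $\Psi_0\triangleq0$ and $\Psi_{k+1}\triangleq c+\mathcal T^\circ\Psi_k$. Thus $\Psi_k(x)$ is the least value of $\sum_{t<k}\mathbb E|z(t)|^q$ for the undisturbed plant with state $z$, initial state $x$, and i.i.d. losses with probability $v$. These functions are convex, even, homogeneous of degree $q$, and increasing in $k$. Induction on (27) gives $\beta^k\Psi_k\le g_\beta+kM$, and so $\Psi_k\le g+kM$. By homogeneity, $a_k\triangleq\max_{|x|=1}\Psi_k(x)$ satisfies
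$$a_k\le R^{-q}\Big(\max_{|y|=R}g(y)+kM\Big)\quad\text{for every }R>0 .$$
Therefore $a_k/k\to0$.

Fix $k_*$ with $a_{k_*}<k_*/2$. From each unit vector $x$, some policy has total cost below $k_*/2$ over $k_*$ steps. It has $\mathbb E|z(j)|^q\le1/2$ at some time $j<k_*$. Following this policy until time $j$ and an optimal one afterwards gives
$$\Psi_k(x)\le\Psi_{j+k}(x)\le k_*/2+a_k/2 .$$
Hence $a_k\le k_*$ for all $k$. The limit $\Psi\triangleq\lim_k\Psi_k\ge c$ is finite, convex, even, and homogeneous of degree $q$, so $\Psi^{1/q}$ is a norm. By Lemma A.1, $\mathcal T^\circ\Psi=\Psi-c$, which gives (9). ∎
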